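\documentclass[final,leqno]{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lf}{\lambda_{\mathrm{free}}}
\newcommand{\lp}{\lambda_{\mathrm{pr}}}
\newcommand{\lo}{\lambda_{\mathrm{ob}}}
\newcommand{\eps}{\varepsilon}

\title{Optimal decay rates of parabolic control problems on evolving surfaces with nonnegative states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast finitely many actuators can remove a diffusing substance from a closed evolving surface of uniformly bounded geometry if the concentration has to stay nonnegative. The optimal exponential rate is the minimum of the unconstrained rate and a threshold which, for periodic motions, is given by a backward differential inequality. On a surface at rest, exceeding a level at or above the first positive eigenvalue takes exactly one actuator more than without the constraint, and the rate is finite for generic smooth actuators. Among single actuators, only the constant ones reach unbounded rates under arbitrarily small periodic motions. For periodic motions we also compute the rate of small actuators to leading order.
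\end{abstract}

\section{Introduction}
Surfactants on a fluid interface and proteins in a cell membrane are carried along by a surface and diffuse within it, see \cite{DE} for the model. Hinze and Kr\"oner \cite{HK} control this process by finitely many actuators with time dependent amplitudes. They require the concentration to be nonnegative and estimate the discretization error on a fixed time interval. Their constraint matters when substance is removed: an actuator extracts according to a fixed spatial pattern, regardless of how much is present, and diffusion has to refill the depleted places.

We ask which limit this puts on the speed of removal. Let $\lambda_+$ be the supremum of the exponential decay rates which can be achieved with nonnegative states, uniformly in the initial time and the initial value. Let $\lf$ be the same quantity without the constraint. For every motion of uniformly bounded geometry we show that $\lambda_+$ is the minimum of $\lf$ and the threshold at which positive trajectories of exact order $e^{-\lambda t}$ first cease to exist (Theorem \ref{main}). For periodic motions this yields a test in terms of the backward equation with a nonnegative measure as right-hand side (Theorem \ref{dual}).

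The two rates behave very differently. Consider first a surface at rest with first positive Laplace--Beltrami eigenvalue $\nu_1$. One actuator never achieves $\lambda_+>\nu_1$, even if $\lf=\infty$. If it has positive mass, then $\lambda_+$ is precisely the threshold in $(0,\nu_1]$ up to which the anti-maximum principle of Cl\'ement and Peletier \cite{CP} holds. To exceed a level $\Lambda\ge\nu_1$ one needs exactly one actuator more than without the constraint (Theorem \ref{rest}). For any fixed number of generic smooth actuators $\lambda_+$ is finite, also under small periodic motions (Theorem \ref{generic}). For a single actuator the limit persists under small periodic motions unless the actuator is constant. In that case an arbitrarily small motion can make complete removal in finite time possible (Theorem \ref{dich}). Finally, for every periodic motion we identify the leading term of $\lambda_+$ for nonnegative actuators of small radius $r$. It is of order $|\log r|^{-1}$, while $\lf$ stays away from zero (Theorem \ref{small}).

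The Euclidean counterpart of \cite{HK} is \cite{DH}, and control constraints on evolving surfaces are treated in \cite{V}. Unconstrained stabilization is classical, see \cite{T} and, for periodic equations, \cite{L}. Controllability of parabolic equations with nonnegative states is studied in \cite{LTZ,PZ,LM} for boundary controls and controls distributed over an open set. The staircase method used there rests on exact controllability to trajectories, which is in general not available for finitely many actuators on a surface. We borrow the idea of a slow deformation from these papers and from \cite{CT}, but we deform the decay rate and use only stabilizability. Positivity preserving feedbacks are considered in \cite{AWW}. For autonomous convex processes in finite dimensions, tests by eigenvectors of a dual process go back to \cite{AFO,S}, see also \cite{OC} for prescribed stability domains. Our formula (\ref{hautus}) is a test of this type, and our additional actuator recalls the additional input needed for nonnegative controls \cite{Br}. Bounds for the anti-maximum threshold can be found in \cite{Bo}. We know of no earlier determination of the constrained rate for a parabolic equation with given actuators, even with time independent coefficients.

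Sections \ref{s2} and \ref{s3} introduce the state equation and the optimization problem. The rate is characterized in Sections \ref{s4} and \ref{s5}. Section \ref{s6} deals with surfaces at rest, Section \ref{s7} with perturbations, and Section \ref{s8} with small actuators.

\section{State equation}\label{s2}
Let $\Gamma_0\subset\R^3$ be a smooth, closed, connected surface. A motion is a smooth family of embeddings $\Psi(\cdot,t):\Gamma_0\to\R^3$, $t\ge0$, with $\Psi(\cdot,0)=id$. We pull all quantities back from $\Gamma(t)=\Psi(\Gamma_0,t)$ to $\Gamma_0$. The induced metric $g_{ij}(t)$ has area element $dA_t$, distance $d_t$, Laplace--Beltrami operator $\Delta_t$ and $L^2$ product $(\cdot,\cdot)_t$. The index is dropped for $t=0$. We write $\kappa$ for the surface divergence of the velocity, so that $\partial_t\,dA_t=\kappa\,dA_t$.

Throughout, the motion has \emph{uniformly bounded geometry}: in a fixed finite atlas $g_{ij}$, $g^{ij}$ and each of their space-time derivatives are bounded for $t\ge0$. This holds if the motion is \emph{periodic}, which means that $\Psi(\cdot,t+1)=\Psi(\cdot,t)$. Other periods reduce to this one by scaling, and periodic motions are extended to $t\in\R$. The surface is \emph{at rest} if $\Psi(\cdot,t)=id$ for all $t$.

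Given actuators $f_1,\dots,f_m\in L^\infty(\Gamma_0)$ with linear span $F$, the state equation of \cite{HK} reads
\begin{equation}\label{state}
Ay:=\partial_ty+\kappa y-\Delta_ty=Bu,\qquad (Bu)(x,t)=\sum_{i=1}^mu_i(t)f_i(x).
\end{equation}
The evolution operator $S(t,s)$ of $Ay=0$ conserves the mass $(y(t),1)_t$ and has a positive kernel $H(x,t;x',s)$ with respect to $dA_s(x')$. For $0<t-s\le1$ there holds
\begin{equation}\label{kernel}
\Big|H(x,t;x',s)-\frac{1}{4\pi(t-s)}\exp\Big(-\frac{d_s(x,x')^2}{4(t-s)}\Big)\Big|\le\frac{c}{\sqrt{t-s}},
\end{equation}
\begin{equation}\label{harnack}
\|S(t,s)z\|_\infty\le c\|z\|_\infty,\qquad c^{-1}\le H(x,s+1;x',s)\le c,
\end{equation}
with $c$ independent of $s$. These are the standard consequences of the parametrix construction \cite{F,G}, the maximum principle and the Harnack inequality \cite{M}.

\begin{lemma}\label{mix}
There are $\gamma_0>0$ and a smooth solution $\rho$ of $A\rho=0$ with mass one and $c^{-1}\le\rho\le c$, such that
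\begin{equation}\label{mixing}
\|S(t,s)z-(z,1)_s\,\rho(t)\|_\infty\le ce^{-\gamma_0(t-s)}\|z\|_{L^1},\qquad t\ge s+1.
\end{equation}
For a periodic motion $\rho$ can and will be chosen periodic.
\end{lemma}
\begin{proof}
If $z$ has mass zero, we may replace $H$ by $H-c^{-1}\ge0$ in $S(s+1,s)z$. Hence $S(s+1,s)$ contracts such functions from $L^1(dA_s)$ to $L^1(dA_{s+1})$ by a factor less than one, independent of $s$. Let $\rho(0)$ be constant or, in the periodic case, the fixed point of $S(1,0)$ among the probability densities. The bounds for $\rho$ follow from (\ref{harnack}) and the maximum principle. To obtain (\ref{mixing}), apply the contraction to $z-(z,1)_s\rho(s)$ and use (\ref{harnack}) on $[t-1,t]$.
\end{proof}

In particular, the first bound in (\ref{harnack}) holds for all $t\ge s$. A \emph{trajectory} on $[s,\infty)$ is a pair $(y,u)$ with $u\in L^2_{\rm loc}([s,\infty);\R^m)$, $y(s)\in C^0(\Gamma_0)$ and
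\begin{equation}\label{duhamel}
y(t)=S(t,s)y(s)+\int_s^tS(t,\sigma)Bu(\sigma)\,d\sigma .
\end{equation}
Its state $y$ is continuous. Other right-hand sides are understood in the same way. We abbreviate
\[
N(y,u;t)=\|y(t)\|_\infty+\|u\|_{L^2(t,t+1)}.
\]

\section{Optimization problem}\label{s3}
We take the problem of \cite{HK} with target zero, an infinite horizon and an exponential weight. For $\alpha>0$, $\lambda\in\R$, $s\ge0$ and $0\le y_s\in C^0(\Gamma_0)$ it reads
\begin{equation}\label{P}
\begin{cases}
\displaystyle\min J_\lambda(u):=\frac12\int_s^\infty e^{2\lambda(t-s)}\big((y,y)_t+\alpha|u(t)|^2\big)\,dt\\[2mm]
\text{s.t. } Ay=Bu,\quad y(s)=y_s\quad\text{and}\quad y\ge0.
\end{cases}
\end{equation}
We define $\lambda_+$ as the supremum of those $\lambda$ for which the optimal value is at most $C\|y_s\|_\infty^2$, with $C$ independent of $s$ and $y_s$. Dropping the sign conditions on $y_s$ and $y$ defines $\lf$. The control $u=0$ shows that both numbers lie in $[0,\infty]$.

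\begin{lemma}\label{decay}
$\lambda_+$ is the supremum of those $\lambda$ for which there is a constant $C$ such that, for all $s\ge0$, every continuous $y_s\ge0$ starts a nonnegative trajectory with
\begin{equation}\label{dec}
N(y,u;t)\le Ce^{-\lambda(t-s)}\|y_s\|_\infty,\qquad t\ge s.
\end{equation}
The same holds for $\lf$ without the sign conditions.
\end{lemma}
\begin{proof}
Estimate (\ref{dec}) bounds $J_{\lambda'}$ for every $\lambda'<\lambda$. Conversely, let $t\ge s+2$. We use (\ref{duhamel}) with an initial time in $(t-2,t-1)$ and average over this time. By (\ref{harnack}),
\[
\|y(t)\|_\infty\le c\|y\|_{L^2(t-2,t-1;L^2(\Gamma_0))}+c\|u\|_{L^2(t-2,t)}.
\]
For $t\le s+2$ we have $\|y(t)\|_\infty\le c\|y_s\|_\infty+c\|u\|_{L^2(s,t)}$. So a bound for $J_\lambda$ implies (\ref{dec}).
\end{proof}

\section{Positive profiles}\label{s4}
For $\lambda\ge0$, a \emph{$\lambda$-profile} is a pair $(w,\eta)$ on $[0,\infty)$, with $w$ continuous, such that
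\begin{equation}
(A-\lambda)w=B\eta,\qquad w\ge1,\qquad \sup_{t\ge0}N(w,\eta;t)<\infty .
\end{equation}
Thus $e^{-\lambda t}(w,\eta)$ is a positive trajectory of exact order $e^{-\lambda t}$, whose initial value is not prescribed. For a suitable constant $c_0$ the pair $(c_0\rho,0)$ is a $0$-profile. With $\inf\emptyset=\infty$ we set
\[
\lp=\inf\{\lambda\ge0:\text{ there is no $\lambda$-profile}\}.
\]
The next lemma corrects approximate trajectories, with an error proportional to a given weight.

\begin{lemma}\label{shadow}
Let $0<\Lambda<\lf$. There is $K>0$ with the following property. Let $s\ge0$, let $\omega\in C^1([s,\infty))$ be positive with $-\Lambda\omega\le\omega'\le0$, and suppose that $z_s\in C^0(\Gamma_0)$ and a measurable function $q$ satisfy $|z_s|\le\omega(s)$ and $|q(\cdot,t)|\le\omega(t)$. Then there is a pair $(z,\eta)$ with
\[
Az=B\eta+q,\qquad z(s)=z_s,\qquad N(z,\eta;t)\le K\omega(t)\quad\text{for }t\ge s.
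\]
\end{lemma}
\begin{proof}
Fix $\gamma\in(\Lambda,\lf)$ and put $t_n=s+n$, $n\ge0$. Let $z^n$ vanish up to $t_n$ and solve $Az^n=q$ on $[t_n,t_{n+1}]$, with $\eta^n=0$ up to $t_{n+1}$. Continue $(z^n,\eta^n)$ as a trajectory satisfying (\ref{dec}) with rate $\gamma$. Then $N(z^n,\eta^n;t)$ vanishes for $t\le t_n$, and for $t\ge t_n$
\[
N(z^n,\eta^n;t)\le c\,\omega(t_n)e^{-\gamma(t-t_n)}\le c\,\omega(t)e^{-(\gamma-\Lambda)(t-t_n)}.
\]
We sum over $n$ and add a trajectory which starts from $z_s$ and satisfies (\ref{dec}) with rate $\gamma$.
\end{proof}

\begin{theorem}\label{main}
For every motion of uniformly bounded geometry and all $f_1,\dots,f_m\in L^\infty(\Gamma_0)$ there holds
\[
\lambda_+=\min\{\lf,\lp\}.
\]
\end{theorem}
\begin{proof}
Splitting an initial value into its positive and negative parts gives $\lambda_+\le\lf$. Next let $0<\lambda<\gamma<\lambda_+$. For $n\ge0$ let $(y^n,u^n)$ equal $(\rho,0)$ on $[0,n]$, and continue it as a nonnegative trajectory satisfying (\ref{dec}) with rate $\gamma$. Then $N(y^n,u^n;t)\le c\min\{1,e^{-\gamma(t-n)}\}$. The trajectory $(Y,U)=\sum_ne^{-\lambda n}(y^n,u^n)$ therefore satisfies
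\[
N(Y,U;t)\le ce^{-\lambda t},\qquad Y(t)\ge\rho(t)\sum_{n\ge t}e^{-\lambda n}\ge c^{-1}e^{-\lambda t}.
\]
A multiple of $e^{\lambda t}(Y,U)$ is a $\lambda$-profile. Hence $\lambda_+\le\lp$.

For the converse let $0<\Lambda<\min\{\lf,\lp\}$ and take $K$ from Lemma \ref{shadow}. For each $\lambda\in[0,\Lambda]$ choose a profile $(w_\lambda,\eta_\lambda)$, with $(w_0,\eta_0)=(c_0\rho,0)$. Choose an open interval $I_\lambda\ni\lambda$ such that
\begin{equation}\label{short}
|\ell-\lambda|\sup w_\lambda\le\frac1{4K}\qquad\text{for all }\ell\in I_\lambda,
\end{equation}
and such that $0\notin I_\lambda$ if $\lambda>0$. Finitely many of these intervals, with indices in a set $\mathcal L$, cover $[0,\Lambda]$. Let $(\zeta_\lambda)_{\lambda\in\mathcal L}$ be a subordinate smooth partition of unity on $[0,\Lambda]$. Necessarily $\zeta_0(0)=1$. Fix $\eps>0$ with
\begin{equation}\label{slow}
\eps\sum_{\lambda\in\mathcal L}\sup|\zeta_\lambda'|\,\sup w_\lambda\le\frac1{4K}.
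\end{equation}

Now let $s\ge0$ and $y_s\ge0$, $y_s\ne0$. By homogeneity we assume that $y_s$ has mass $c_0$, so that $\|y_s\|_{L^1}\le c$ and $\|y_s\|_\infty\ge c^{-1}$. We first apply no control. The state stays nonnegative, and by Lemma \ref{mix} there is $T_0$, independent of $s$ and $y_s$, with
\[
\|y(s_1)-c_0\rho(s_1)\|_\infty\le\frac1{2K},\qquad s_1=s+T_0.
\]
From $s_1$ on we raise the decay rate slowly. Put
\[
\ell(t)=\min\{\eps(t-s_1),\Lambda\},\qquad\omega(t)=\exp\Big(-\int_{s_1}^t\ell\Big),
\]
\[
(\bar y,\bar u)=\omega\sum_{\lambda\in\mathcal L}\zeta_\lambda(\ell)\,(w_\lambda,\eta_\lambda).
\]
Then $\bar y(s_1)=c_0\rho(s_1)$, $\bar y\ge\omega$ and $N(\bar y,\bar u;t)\le c\,\omega(t)$. Moreover,
\[
A\bar y-B\bar u=q:=\omega\sum_{\lambda\in\mathcal L}\big(\zeta_\lambda(\ell)(\lambda-\ell)+\ell'\zeta_\lambda'(\ell)\big)w_\lambda ,
\]
and $|q|\le\omega/(2K)$ by (\ref{short}) and (\ref{slow}). Lemma \ref{shadow}, applied with the weight $\omega/(2K)$, gives $(z,\eta)$ with
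\[
Az=B\eta-q,\qquad z(s_1)=y(s_1)-\bar y(s_1),\qquad N(z,\eta;t)\le\tfrac12\omega(t).
\]
We continue the trajectory by $(y,u)=(\bar y+z,\bar u+\eta)$. It satisfies $y\ge\omega/2>0$ and $N(y,u;t)\le c\,\omega(t)\le Ce^{-\Lambda(t-s)}$ for $t\ge s_1$, with $C$ independent of $s$ and $y_s$. Thus (\ref{dec}) holds with rate $\Lambda$.
\end{proof}

\section{Backward inequality}\label{s5}
In this section the motion is periodic. We set
\[
\Omega=\Gamma_0\times\R/\mathbb Z,\qquad Z=L^2(\R/\mathbb Z;L^3(\Gamma_0)),\qquad X=\{w\in C^0(\Omega):Aw\in Z\},
\]
and identify $Z^*$ with $L^2(\R/\mathbb Z;L^{3/2}(\Gamma_0))$ through $\langle q,\varphi\rangle=\int_0^1(q,\varphi)_t\,dt$. The operator $A+1:X\to Z$ has the inverse
\[
(Rq)(t)=\int_{-\infty}^te^{\sigma-t}S(t,\sigma)q(\sigma)\,d\sigma .
\]
By (\ref{kernel}) and (\ref{harnack}), $S(t,\sigma)$ maps $L^3$ to $L^\infty$ with norm at most $c\min\{1,t-\sigma\}^{-1/3}$. Hence the part of $R:Z\to C^0(\Omega)$ with $t-\sigma<\eps$ has norm $O(\eps^{1/6})$. The remaining part is compact by the Arzel\`a--Ascoli theorem, so $R$ is compact. With the norm $\|(A+1)w\|_Z$ on $X$, the operators $A-\lambda:X\to Z$ are therefore Fredholm. Smooth functions are dense in $X$, since $R$ preserves smoothness.

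For $\lambda\ge0$, a \emph{$\lambda$-obstruction} is a function $0\ne\varphi\in Z^*$ such that $(\varphi(t),f_i)_t=0$ for all $i$ and almost all $t$, and
\begin{equation}\label{back}
\partial_t\varphi+\Delta_t\varphi+\lambda\varphi\ge0
\end{equation}
in the sense of distributions on $\Omega$. The left-hand side is then a measure $\mu\ge0$, and by density
\begin{equation}\label{weak}
\langle(\lambda-A)w,\varphi\rangle=\int_\Omega w\,d\mu\qquad\forall w\in X.
\end{equation}
If $\varphi$ is smooth, $e^{\lambda t}(y,\varphi)_t$ is nondecreasing along every nonnegative trajectory, however large the control. Let $\lo$ be the infimum of all $\lambda\ge0$ for which an obstruction exists.

\begin{lemma}\label{alt}
If there is no $\lambda$-profile, then there is a $\lambda$-obstruction with $\mu\ne0$.
\end{lemma}
\begin{proof}
Define $L:X\times L^2(0,1;\R^m)\to Z$ by $L(w,\eta)=(\lambda-A)w+B\eta$. Its range contains that of a Fredholm operator and is therefore closed. By assumption the subspace $\{w:(w,\eta)\in\ker L\text{ for some }\eta\}$ misses the open cone of strictly positive functions in $C^0(\Omega)$. By the Hahn--Banach theorem it is annihilated by a probability measure $\mu$. The closed range theorem gives $\varphi\in Z^*$ with $L^*\varphi=(\mu,0)$. The first component of this identity is (\ref{weak}), which also shows that $\varphi\neq0$. The second is the orthogonality to the actuators.
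\end{proof}

\begin{theorem}\label{dual}
For a periodic motion there holds $\lambda_+=\min\{\lf,\lo\}$.
\end{theorem}
\begin{proof}
Lemma \ref{alt} gives $\lo\le\lp$. By Theorem \ref{main} it remains to exclude a $\lambda$-obstruction $\varphi$ with $0\le\lambda<\lambda_+$.

Let $0\le q\in C_0^\infty(\Gamma_0\times(0,1))$. Let $y$ vanish for $t\le0$ and solve $Ay=e^{-\lambda t}q$ on $[0,1]$, with $u=0$ for $t\le1$. Continue $(y,u)$ as a nonnegative trajectory with a rate larger than $\lambda$. Then
\[
(w,\eta)(t)=\sum_{n\in\mathbb Z}e^{\lambda(t+n)}(y,u)(t+n)
\]
is periodic, $0\le w\in X$, and $(A-\lambda)w=B\eta+q$ on $\Omega$. From (\ref{weak}) we get
\begin{equation}\label{sign}
-\langle q,\varphi\rangle=\int_\Omega w\,d\mu\ge0 .
\end{equation}
Hence $\varphi\le0$. On the other hand, testing (\ref{weak}) with $\rho$ gives $\lambda\langle\rho,\varphi\rangle=\int_\Omega\rho\,d\mu$, which forces $\mu=0$. Now (\ref{sign}) yields $\varphi=0$, a contradiction.
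\end{proof}

\section{Surfaces at rest}\label{s6}
Let $0=\nu_0<\nu_1<\dots$ be the distinct eigenvalues of $-\Delta$ on $\Gamma_0$ and $E_k$ the eigenspaces. For a surface at rest the classical stabilizability criterion \cite{T} states that
\begin{equation}\label{free}
\lf=\inf\{\nu_k:\ E_k\cap F^\perp\ne\{0\}\}.
\end{equation}
The state constraint replaces the eigenvalue equation in this test by an inequality.

\begin{corollary}
For a surface at rest there holds
\begin{equation}\label{hautus}
\lambda_+=\inf\{\lambda\ge0:\ \Delta\varphi+\lambda\varphi\ge0\text{ for some }0\ne\varphi\in L^{3/2}(\Gamma_0),\ \varphi\perp F\}.
\end{equation}
\end{corollary}
\begin{proof}
Denote the right-hand side by $\bar\lambda$. The functions in (\ref{hautus}) are obstructions, so $\lambda_+\le\bar\lambda$. By (\ref{free}) we have $\bar\lambda\le\lf$. If there is no $\lambda$-profile, we average the obstruction from Lemma \ref{alt} over one period. The average is nonzero because $\mu\ne0$, and it is admissible in (\ref{hautus}). Thus $\bar\lambda\le\lp$, and Theorem \ref{main} applies.
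\end{proof}

Let $f\in L^\infty(\Gamma_0)$ with $(f,1)>0$. For $0<\lambda<\nu_1$ put $w_\lambda=(\Delta+\lambda)^{-1}f\in C^0(\Gamma_0)$. As $\lambda\to0$ we have $w_\lambda=(f,1)/(\lambda|\Gamma_0|)+O(1)$ uniformly, so that $w_\lambda>0$ for small $\lambda$. This is the anti-maximum principle \cite{CP}. We define its threshold in $(0,\nu_1]$ by
\[
\lambda_f=\sup\{\Lambda\in(0,\nu_1]:\ w_\lambda>0\text{ on }\Gamma_0\text{ for all }0<\lambda<\Lambda\}.
\]

\begin{theorem}\label{rest}
Let the surface be at rest.

{\rm(i)} Let $\nu_1\le\Lambda<\infty$ and $D=\max\{\dim E_k:\nu_k\le\Lambda\}$. The least number of actuators with which $\lf>\Lambda$ is possible is $D$. The least number with which $\lambda_+>\Lambda$ is possible is $D+1$.

{\rm(ii)} For a single actuator $f$ with $(f,1)>0$ there holds $\lambda_+=\lambda_f$.
\end{theorem}
\begin{proof}
(i) By (\ref{free}), $\lf>\Lambda$ requires $m\ge D$. It holds for $m=D$ if $f_i$ is the sum of the $i$-th basis vectors of those $E_k$ with $\nu_k\le\Lambda$ and $\dim E_k\ge i$. If we add the actuator $1$, then $w=1$ gives a profile for every $\lambda$, and $\lambda_+=\lf>\Lambda$.

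Now let $m\le D$. Since $\dim E_0=1$, there is $k\ge1$ with $\nu_k\le\Lambda$ and $\dim E_k=D$. The space $E_0\oplus E_k$ has dimension $D+1$, so it contains a nonzero $\varphi=a+\psi\perp F$ with $a\in\R$ and $\psi\in E_k$. We may assume $a\ge0$. Then $\Delta\varphi+\nu_k\varphi=\nu_ka\ge0$, and (\ref{hautus}) gives
\begin{equation}\label{cap}
\lambda_+\le\nu_k\le\Lambda .
\end{equation}

(ii) We have $\lf\ge\nu_1$, and multiples of $w_\lambda$ give profiles for $0<\lambda<\lambda_f$. Hence $\lambda_+\ge\lambda_f$. Also $\lambda_+\le\nu_1$ by (\ref{cap}) with $\Lambda=\nu_1$. Suppose that $w_\lambda$ fails to be positive for some $\lambda\in(0,\nu_1)$. Since it has positive mass and $\Gamma_0$ is connected, it vanishes at a point $x_0$. The Green function $\varphi=(\Delta+\lambda)^{-1}\delta_{x_0}\in L^2(\Gamma_0)$ satisfies $(\varphi,f)=w_\lambda(x_0)=0$. So $\lambda_+\le\lambda$ by (\ref{hautus}), which proves $\lambda_+\le\lambda_f$.
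\end{proof}

\begin{remark}\rm
On the unit sphere with $f=1+ax_3$, $0<a<1$, we have $(\Delta+\lambda)^{-1}f=\lambda^{-1}+ax_3/(\lambda-2)$. Therefore $\lambda_+=2/(1+a)$, while $\lf=2$. Profiles exist again for all $\lambda>2/(1-a)$. The exponents which admit a profile thus need not form an interval, and it is the first gap that limits the rate.
\end{remark}

\section{Perturbation of the actuators and the motion}\label{s7}
An obstruction for the surface at rest survives perturbations if its inequality is strict.

\begin{lemma}\label{strict}
Let $f_1,\dots,f_m$ be linearly independent, $\lambda>0$, and let $\varphi\in C^\infty(\Gamma_0)$ satisfy $\varphi\perp F$ and $\Delta\varphi+\lambda\varphi>0$. Then $\lambda_+\le\lambda$ for all periodic motions sufficiently close to $id$ in $C^2(\Omega)$ and all actuators $\tilde f_i$ sufficiently close to $f_i$ in $L^2(\Gamma_0)$.
\end{lemma}
\begin{proof}
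Choose smooth functions $\chi_j$ with $(\chi_j,f_i)=\delta_{ij}$. The matrix $(\chi_j,\tilde f_i)_t$ is close to the identity and the vector $(\varphi,\tilde f_i)_t$ is close to zero, both in $C^1$ with respect to $t$. Hence there are smooth periodic functions $a_j$, small in $C^1$, such that $\tilde\varphi=\varphi-\sum_ja_j(t)\chi_j$ satisfies $(\tilde\varphi,\tilde f_i)_t=0$ for all $i$ and $t$. The coefficients of $\Delta_t$ are uniformly close to those of $\Delta$. So $\tilde\varphi$ satisfies (\ref{back}) strictly, and Theorem \ref{dual} applies.
\end{proof}

If $m\ge\sup_k\dim E_k$, then (\ref{free}) and Baire's theorem give $\lf=\infty$ for generic actuators on the surface at rest. Under the constraint the opposite holds.

\begin{theorem}\label{generic}
For every $m$ there is an open and dense set of actuators in $C^\infty(\Gamma_0)^m$ for which $\lambda_+$ is finite on the surface at rest. For each member of this set, $\lambda_+$ is bounded over the periodic motions in a $C^2$-neighbourhood of $id$.
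\end{theorem}
\begin{proof}
By Lemma \ref{strict} it suffices to show that its hypotheses hold on a dense set. Let $f_1,\dots,f_m$ be smooth and linearly independent, let $\psi\in E_k$, $k\ge1$, have $L^2$ norm one, and put
\[
\tilde f_i=f_i-(f_i,\psi)\psi+\beta\,(f_i,1)\psi .
\]
If we choose first $k$ large and then $\beta>0$ small, the $\tilde f_i$ are arbitrarily close to the $f_i$ in $C^\infty$, and hence linearly independent. The function $\varphi=1-\psi/\beta$ is orthogonal to all $\tilde f_i$, and $\Delta\varphi+\nu_k\varphi=\nu_k>0$.
\end{proof}

For a single actuator we can name all exceptions.

\begin{theorem}\label{dich}
Let $m=1$ and $0\ne f\in L^\infty(\Gamma_0)$.

{\rm(i)} If $f$ is not constant, choose $k\ge1$ with $f\not\perp E_k$. Then $\lambda_+\le\nu_k$ for all periodic motions in a $C^2$-neighbourhood of $id$.

{\rm(ii)} If $f$ is constant, every $C^\infty$-neighbourhood of $id$ contains a periodic motion with $\Gamma(t)=\Gamma_0$ and $\lambda_+=\infty$. For this motion every continuous $y_s\ge0$, $s\ge0$, starts a nonnegative trajectory which vanishes for $t\ge s+3/2$ and satisfies $\|u\|_{L^\infty}\le C\|y_s\|_\infty$.
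\end{theorem}
\begin{proof}
(i) Take $\psi\in E_k$ with $(\psi,f)=(1,f)$ and apply Lemma \ref{strict} to $\varphi=1-\psi$.

(ii) Let $f=1$. We construct a tangential velocity $v$ on $[0,1/2]$ and work in fixed coordinates on $\Gamma_0$, which affects neither signs nor maximum norms. The state equation becomes
\begin{equation}\label{euler}
\partial_ty+\nabla\cdot(yv)-\Delta y=u(t),
\end{equation}
and in this proof $S$ denotes its evolution operator. We alternate between control of low frequencies and free decay, as in the method of Lebeau and Robbiano \cite{LR}. The velocity is designed so that constant states return exactly to constants, which will allow us to enforce the constraint.

\emph{The motion.} Let $(\psi_n)$ be an orthonormal basis of the mean-free functions with $-\Delta\psi_n=\hat\nu_n\psi_n$. For $j\ge2$ put
\[
a_j=\tfrac38-2^{-j},\qquad b_j=a_j+4^{-j},\qquad \mathcal I_j=\{n:\hat\nu_n\le4^j\}.
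\]
Then $a_2=1/8$, $a_{j+1}-b_j\ge2^{-j-2}$, and $\#\mathcal I_j\le c4^j$ by Weyl's law. Divide $(a_j,b_j)$ into $\#\mathcal I_j$ equal intervals. Let $\chi_{jn}$, $n\in\mathcal I_j$, be copies of one bump function of height one, rescaled to have compact support in these intervals. Empty index sets contribute nothing. Define
\[
q=\sum_{j\ge2}e^{-j^2}\sum_{n\in\mathcal I_j}\chi_{jn}\psi_n,\qquad
p=\sum_{j\ge2}e^{-j^2}\sum_{n\in\mathcal I_j}\big(\chi_{jn}+\hat\nu_n^{-1}\chi_{jn}'\big)\psi_n .
\]
For every $l$ the $C^l$ norms of the inner sums grow at most geometrically in $j$. Hence $p$ and $q$ are smooth, and $\partial_tq+\Delta p-\Delta q=0$. For small $\eps>0$ we set
\[
w=1+\eps q\ge\tfrac12,\qquad v=\eps\,w^{-1}\nabla p .
\]
Then $w$ solves (\ref{euler}) with $u=0$. Outside the intervals $(a_j,b_j)$ we have $w=1$ and $v=0$. Let $\Psi$ be the flow of $v$ on $[0,1/2]$, put $\Psi(\cdot,t)=\Psi(\cdot,1-t)$ on $[1/2,1]$, and extend periodically. This motion is smooth and tends to $id$ in $C^\infty$ as $\eps\to0$.

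\emph{Steering to a constant.} We ignore the constraint for the moment. Put $\eps_j=\eps e^{-j^2}$. The constants $c$ below do not depend on $j$ or $\eps$. The operators $S(t,\sigma)$, $0\le\sigma\le t\le1/2$, are uniformly bounded in $L^2$. For $n\in\mathcal I_j$ we have $\|\nabla\cdot(\psi_nv)\|_{L^2}\le c^j\eps_j$ on $[a_j,b_j]$, so Duhamel's formula gives
\begin{equation}\label{pert}
\|S(b_j,\sigma)\psi_n-e^{-\hat\nu_n(b_j-\sigma)}\psi_n\|_{L^2}\le c^j\eps_j,\qquad a_j\le\sigma\le b_j.
\end{equation}
On the support of $\chi_{jn}$ we have $1=w-\eps_j\chi_{jn}\psi_n$, and therefore
\begin{equation}\label{one}
S(b_j,\sigma)1=1-\eps_j\chi_{jn}(\sigma)S(b_j,\sigma)\psi_n .
\end{equation}
Let
\[
\beta_{jn}=\int\chi_{jn}(\sigma)^2e^{-\hat\nu_n(b_j-\sigma)}d\sigma\ge e^{-1}\int\chi_{jn}^2\ge c^{-j}.
\]
With $\xi=\sum_{n\in\mathcal I_j}\xi_n\psi_n$ we associate the control $u=\eps_j^{-1}\sum_n\xi_n\beta_{jn}^{-1}\chi_{jn}$. By (\ref{pert}) and (\ref{one}) its contribution to $y(b_j)$ is a constant plus $-\xi+R_j\xi$. Here $R_j$ is linear, has mean-free values, and has $L^2$ operator norm at most $c^j\eps_j$. We fix $\eps$ so small that this is at most $1/2$ for all $j$.

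We start from $y_0\ge0$ and set $u=0$ outside the intervals $(a_j,b_j)$. Let $z_j$ be the mean-free part of $y(a_j)$. Since $S(b_j,a_j)1=1$, the mean-free part of $y(b_j)$ is
\[
S(b_j,a_j)z_j-\xi+R_j\xi .
\]
By a Neumann series we can choose $\xi$, with $\|\xi\|_{L^2}\le c\|z_j\|_{L^2}$, so that this function is orthogonal to all $\psi_n$ with $n\in\mathcal I_j$. The heat flow on $[b_j,a_{j+1}]$ then gives
\[
\|z_{j+1}\|_{L^2}\le c\exp(-2^{j-2})\|z_j\|_{L^2},\qquad\text{hence}\qquad\|z_j\|_{L^2}\le c\exp(-2^{j-3})\|y_0\|_\infty .
\]
On $(a_j,b_j)$ we have $|u|\le c^j\eps^{-1}e^{j^2}\|z_j\|_{L^2}\le C\|y_0\|_\infty$. Consequently $y$ is continuous on $\Gamma_0\times[0,3/8]$, the number $M=\max|y|$ is at most $C\|y_0\|_\infty$, and $y(3/8)$ is constant.

\emph{The constraint.} We add the control $16M$ on $(0,1/8)$. The state remains nonnegative on this interval, and on $[1/8,3/8]$ it becomes $y+2Mw\ge0$. At time $3/8$ it is still constant. A constant control on $(3/8,1/2)$, where $v=0$, takes it linearly to zero. For a general initial time $s$ we first wait until the next integer.
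\end{proof}

\section{Rate estimate for small actuators}\label{s8}
Let $x_1,\dots,x_m\in\Gamma_0$ be distinct and let $B_r(x_i)$ be the closed geodesic balls in $\Gamma_0$. We consider actuators depending on $r$ such that
\begin{equation}\label{act}
0\le f_i\le1,\qquad\operatorname{supp}f_i\subset B_r(x_i),\qquad (f_i,1)\ge c^{-1}r^2 .
\end{equation}
In this section constants do not depend on $r$. To leading order, the motion enters the rate only through the values of the periodic density $\rho$ along the paths of the actuators.

\begin{theorem}\label{small}
For a periodic motion and actuators satisfying (\ref{act}) there holds $\lf\ge\gamma_0$ and, as $r\to0$,
\[
\lambda_+=\frac{2\pi}{|\log r|}\sum_{i=1}^m\int_0^1\rho(x_i,t)\,dt+O\big(|\log r|^{-2}\big).
\]
\end{theorem}
\begin{proof}
Without the constraint a constant control brings the mass to zero within one period. Lemma \ref{mix} then gives $\lf\ge\gamma_0$.

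Put $\delta=|\log r|^{-1}$ and denote the asserted leading term by $\lambda_r$. For $\theta\in[0,2]$ and $t\in\R$ define $M$ and $\beta_i$ by
\[
\beta_i(t)=2\pi\theta\delta\,\rho(x_i,t)M(t),\qquad M'=-\sum_{i=1}^m\beta_i,\qquad M(0)=1.
\]
With $h_i(t)=f_i/(f_i,1)_t$ we set
\begin{equation}\label{Y}
Y(t)=M(t)\rho(t)-\sum_{i=1}^m\int_{-\infty}^t\beta_i(\sigma)\big(S(t,\sigma)h_i(\sigma)-\rho(t)\big)\,d\sigma .
\end{equation}
For small $r$ we have $\beta_i(\sigma)\le c\beta_i(t)e^{\gamma_0(t-\sigma)/2}$. By (\ref{mixing}) the integrals converge, and the range $\sigma\le t-1$ contributes $O(\beta_i(t))$. We have $AY=-\sum_i\beta_ih_i$, so $Y$ is the state of a trajectory. After multiplication by $e^{\theta\lambda_rt}$ this trajectory is periodic.

For $0<t-\sigma\le1$ there holds
\[
\beta_i(\sigma)h_i(\sigma)\,dA_\sigma=\big(1+O(t-\sigma)\big)\beta_i(t)h_i(t)\,dA_t .
\]
Since $H\le c/(t-\sigma)$, the error term contributes $O(\beta_i(t))$ to (\ref{Y}). The distances $d_\sigma$ are uniformly equivalent to $d$, so (\ref{kernel}) gives
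\[
\int_{t-1}^tH(x,t;x',\sigma)\,d\sigma=\frac1{2\pi}\log\frac1{d(x,x')}+O(1).
\]
We integrate this against the probability measure $h_i(t)\,dA_t$, which is supported in $B_r(x_i)$ and has density at most $cr^{-2}$. Uniformly in $x$, $t$ and $\theta$ we obtain
\begin{equation}\label{exp}
\frac{Y(x,t)}{M(t)}=\rho(x,t)-\theta\delta\sum_{i=1}^m\rho(x_i,t)\log\frac1{\max\{r,d(x,x_i)\}}+O(\delta).
\end{equation}
For small $r$ the balls $B_\delta(x_i)$ are disjoint and contain $B_r(x_i)$. On $B_\delta(x_i)$ we have $\rho(x,t)=\rho(x_i,t)+O(\delta)$, and the terms of (\ref{exp}) with the other indices are $O(\delta)$. Hence
\[
\begin{aligned}
Y/M&\ge\rho-c\,\delta|\log\delta|\ge\tfrac12\min\rho&&\text{outside the balls }B_\delta(x_i),\\
Y/M&\ge(1-\theta)\rho(x_i,t)-c\,\delta&&\text{on }B_\delta(x_i),\\
Y/M&\le(1-\theta)\rho(x_i,t)+c\,\delta&&\text{on }B_r(x_i).
\end{aligned}
\]

Let $C$ be large and $r$ small. If $0\le\theta\le1-C\delta$, then $Y>0$, and we obtain a $\theta\lambda_r$-profile. Since $\lambda_r<\gamma_0$, Theorem \ref{main} gives $\lambda_+\ge(1-C\delta)\lambda_r$.

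If $\theta=1+C\delta$, then $Y\le0$ on the balls $B_r(x_i)$. Let $(y,u)$ be any nonnegative trajectory starting at time zero from the constant $\max Y(\cdot,0)$. The difference $y-Y$ is nonnegative initially and on these balls, and $A(y-Y)=0$ elsewhere. By the maximum principle $y\ge Y$. Thus $\|y(t)\|_\infty\ge c^{-1}e^{-\theta\lambda_rt}$, and Lemma \ref{decay} gives $\lambda_+\le(1+C\delta)\lambda_r$.
\end{proof}

\begin{remark}\rm
At rest the leading term is $2\pi m/(|\Gamma_0|\,|\log r|)$. This is the familiar expression for the first eigenvalue in the presence of $m$ small absorbing holes, cf.\ \cite{O}. So $m$ scalar controls remove the substance, to leading order, as fast as $m$ perfect absorbers.
\end{remark}

\begin{thebibliography}{99}
\bibitem{AWW} B. Abouzaid, J. J. Winkin and V. Wertz, \emph{Positive stabilization of infinite-dimensional linear systems}, Proc. 49th IEEE Conference on Decision and Control, 2010.
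\bibitem{AFO} J.-P. Aubin, H. Frankowska and C. Olech, \emph{Controllability of convex processes}, SIAM J. Control Optim. 24 (1986).
\bibitem{Bo} V. Bobkov, \emph{Remarks on the antimaximum principle}, arXiv:2608.03460.
\bibitem{Br} R. F. Brammer, \emph{Controllability in linear autonomous systems with positive controllers}, SIAM J. Control 10 (1972).
\bibitem{CP} Ph. Cl\'ement and L. A. Peletier, \emph{An anti-maximum principle for second-order elliptic operators}, J. Differential Equations 34 (1979).
\bibitem{CT} J.-M. Coron and E. Tr\'elat, \emph{Global steady-state controllability of one-dimensional semilinear heat equations}, SIAM J. Control Optim. 43 (2004).
\bibitem{DH} K. Deckelnick and M. Hinze, \emph{Variational discretization of parabolic control problems in the presence of pointwise state constraints}, J. Comput. Math. 29 (2011).
\bibitem{DE} G. Dziuk and C. M. Elliott, \emph{Finite elements on evolving surfaces}, IMA J. Numer. Anal. 27 (2007).
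\bibitem{F} A. Friedman, \emph{Partial Differential Equations of Parabolic Type}, Prentice-Hall, 1964.
\bibitem{G} C. M. Guenther, \emph{The fundamental solution on manifolds with time-dependent metrics}, J. Geom. Anal. 12 (2002).
\bibitem{HK} M. Hinze and H. Kr\"oner, \emph{Variational discretization of parabolic control problems on evolving surfaces with pointwise state constraints}, arXiv:1604.07658.
\bibitem{LR} G. Lebeau and L. Robbiano, \emph{Contr\^ole exact de l'\'equation de la chaleur}, Comm. Partial Differential Equations 20 (1995).
\bibitem{LM} P. Lissy and C. Moreau, \emph{State-constrained controllability of linear reaction-diffusion systems}, arXiv:2011.04165.
\bibitem{LTZ} J. Loh\'eac, E. Tr\'elat and E. Zuazua, \emph{Minimal controllability time for the heat equation under unilateral state or control constraints}, Math. Models Methods Appl. Sci. 27 (2017).
\bibitem{L} A. Lunardi, \emph{Stabilizability of time-periodic parabolic equations}, SIAM J. Control Optim. 29 (1991).
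\bibitem{M} J. Moser, \emph{A Harnack inequality for parabolic differential equations}, Comm. Pure Appl. Math. 17 (1964).
\bibitem{OC} I. \"Oner and K. Camlibel, \emph{On stabilizability of strict additive convex processes with arbitrary stability domains}, Proc. MTNS, 2018.
\bibitem{O} S. Ozawa, \emph{Singular variation of domains and eigenvalues of the Laplacian}, Duke Math. J. 48 (1981).
\bibitem{PZ} D. Pighin and E. Zuazua, \emph{Controllability under positivity constraints of semilinear heat equations}, arXiv:1711.07678.
\bibitem{S} G. V. Smirnov, \emph{Introduction to the Theory of Differential Inclusions}, Amer. Math. Soc., 2002.
\bibitem{T} R. Triggiani, \emph{On the stabilizability problem in Banach space}, J. Math. Anal. Appl. 52 (1975).
\bibitem{V} M. Vierling, \emph{Control-constrained parabolic optimal control problems on evolving surfaces -- theory and variational discretization}, arXiv:1106.0622.
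\end{thebibliography}

\end{document}
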